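\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{\mathbb{R}}
\def\E{\mathop{\mathbb{E}}}
\def\alg{\mathcal{A}}
\def\Snot{\breve{S}}
\def\am{\mathrm{am}}
\newcommand{\indic}[1]{\mathbf{1}\big(#1\big)}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Adversarially Robust Multiclass Boosting from a Single Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vote among classifiers can resist input perturbations far better than any one of its members. Abernethy, Awasthi and Kale proved that a robust weak learner always gives rise to a weighted plurality vote that is correct on every allowed perturbation of every training example. Existing arguments obtain this vote from the minimax theorem, or build it with an iterative algorithm whose convergence must be analyzed. In this note we write the vote down directly. Draw weights on the data with density proportional to $e^{L}$, where $L$ is the least weighted loss of any predictor, and let a predictor attaining that loss cast the vote. The fundamental theorem of calculus then shows that the true label wins. The proof is self-contained and gives the theorem at full strength, with no duality theorem, no iteration and no parameter to tune.
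\end{abstract}

\section{Introduction}

An adversary who may move an input a small distance can often change the label that a classifier assigns to it. One response is to train several classifiers, each only modestly robust, and let them vote. The main theorem of \citet{aak} justifies this approach for any number of classes. It assumes that, however the training data are weighted, some predictor has a small advantage in a robust pairwise loss. It concludes that a single weighted vote withstands every allowed perturbation of the training set.

The original proof has three layers. Robust predictors are encoded as multilabel predictors, a boosting lemma is applied to the new class, and that lemma is deduced from the minimax theorem. The difficulty sits in the last layer, where one predictor for each weighting must be turned into one ensemble for all weightings. Removing the first two layers while still citing minimax would leave this difficulty untouched. Our aim is to make that step itself simple.

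\textbf{An explicit ensemble.} We define the ensemble by a formula: it is the distribution of the best predictor for a random weighting of the data. The formula does not involve the weak learner's advantage $\gamma$.

\textbf{A proof by one identity.} The expected loss of this ensemble on any example and wrong label is the integral of a derivative. It therefore equals a boundary term, and that term is visibly negative. Weak learning is needed only to make the integrand decay at infinity. The only outside facts used are the fundamental theorem of calculus and Fubini's theorem.

\section{Related Work}

The view of boosting as a zero-sum game is due to \citet{fs}. The pairwise multiclass formulation comes from \citet{ss}, and its robust version from \citet{aak}. We use their definitions, as well as their observation that the robust loss bounds the loss at each individual perturbation. They also point out that regret minimization makes their theorem constructive. Carried out with multiplicative weights, this gives the simplest earlier self-contained proof that we know, and we compare with it in Section~\ref{sec:compare}. \citet{zhang} later studied a weaker condition, in which the weighting also ranges over perturbations, again through a zero-sum game and exponential weights. We do not address that variant.

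The minimax theorem has many short proofs, and any of them can be inserted into the original argument. Some use separation or nearest points \citep{vnm,blackwell}. Others use induction \citep{loomis} or elimination of variables \citep{voorneveld}. See \citet{vonstengel} for a recent account.

Our two ingredients are known in other settings. The first is that the gradient of an optimal linear value is the optimizer. This is the standard envelope principle, used in online learning by \citet{alst}, among others. The second is the line-by-line integration with which \citet[Proposition~1 and Lemma~4]{ck} show that $\nabla\psi$ has mean zero under a density $e^{-\psi}$, for convex $\psi$ satisfying a continuity condition. Their identity is a functional form of Minkowski's relation, which says that the area-weighted outer normals of a polytope sum to zero. In their terminology, our ensemble is, up to sign and normalization, the \emph{moment measure} of a piecewise linear function restricted to an orthant. The restriction violates their continuity condition, and the resulting boundary term is what proves the theorem. To our knowledge, this computation has not previously been used to prove a boosting theorem.

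\section{Boosting framework}

Fix a training set $S=((x_1,y_1),\dots,(x_m,y_m))$ with $x_i\in\R^d$ and $y_i\in[k]=\{1,\dots,k\}$, where $m\ge1$ and $k\ge2$. Let $H$ be any class of predictors $h:\R^d\to[k]$, finite or infinite. The adversary chooses perturbations from $B_p(\delta)=\{z\in\R^d:\|z\|_p\le\delta\}$. We write $\Delta(U)$ for the probability distributions on $U$. An ensemble $Q\in\Delta(H)$ gives the label $y$ the vote share $h_Q(x)_y=\Pr_{h\sim Q}[h(x)=y]$, and $h_Q^{\am}(x)$ denotes a label with the largest share.

\subsection{Robust weak learning}

Let $\Snot=\{(i,y'): i\in[m],\ y'\in[k]\setminus\{y_i\}\}$ index the pairs consisting of a training example and a wrong label. We identify $\Snot$ with $[n]$, where $n=m(k-1)$. The robust loss of $h$ on the pair $j=(i,y')$ is
\begin{equation}\label{eq:loss}
\ell_j(h)=\indic{\exists z\in B_p(\delta): h(x_i+z)=y'}-\indic{\forall z\in B_p(\delta): h(x_i+z)=y_i}.
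\end{equation}
This is $\ell_\delta(h;x_i,y_i,y')$ in the notation of \citet{aak}. We collect these numbers into the \emph{loss vector} $\ell(h)\in\{-1,0,1\}^n$.

\begin{definition}[Robust weak learner]
Let $\gamma>0$. A procedure $\alg$ is a $(\gamma,\delta)$-robust weak learner for $S$ if it maps each $D\in\Delta(\Snot)$ to a predictor $\alg(D)\in H$ with $\langle D,\ell(\alg(D))\rangle\le-\gamma$.
\end{definition}

The result to be proved is Theorem~1 of \citet{aak}.\footnote{The complete proof is in Appendix~\ref{app:proofs}. It depends only on the definitions above.}

\begin{theorem}\label{thm:main}
If $S$ has a $(\gamma,\delta)$-robust weak learner for some $\gamma>0$, then some $Q\in\Delta(H)$ satisfies $h_Q^{\am}(x_i+z)=y_i$ for every $i\in[m]$ and every $z\in B_p(\delta)$.
\end{theorem}

\subsection{The ensemble}

The idea is to leave the weights on the data unnormalized. For $w\in[0,\infty)^n$, let
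\[
L(w)=\min_{h\in H}\,\langle w,\ell(h)\rangle,
\]
and let $h_w$ attain the minimum. Our ensemble $Q$ is the distribution of $h_w$ when $w$ has density proportional to $e^{L(w)}$. This density favors the weightings on which even the best predictor gains little. Since $\ell_j(h_w)$ is the derivative of $L$ in the direction $w_j$, the product $\ell_j(h_w)e^{L(w)}$ is the derivative of $e^{L(w)}$. Integrating it gives
\begin{equation}\label{eq:formula}
\E_{h\sim Q}[\ell_j(h)]\;=\;-\,\frac{\int_{\{w\ge0,\ w_j=0\}}e^{L}}{\int_{\{w\ge0\}}e^{L}}\;<\;0,
\end{equation}
where the numerator is an integral over the other $n-1$ coordinates. So every wrong label loses the vote.

As an example, take $k=2$, three training points, and three predictors, each robustly correct on all but a different one of the points. Then $L(w)=2\min_j w_j-(w_1+w_2+w_3)$. The numerator in \eqref{eq:formula} is $1$ and the denominator is $3$. The expected loss is thus $-1/3$, as it should be for a two-to-one vote.

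\subsection{Comparison with earlier proofs}\label{sec:compare}

Each of the following arguments first produces a $Q$ with $\E_Q[\ell_j]<0$ for all $j$, and then reads off the theorem in the same way. They differ in the work needed to produce $Q$.

\paragraph{Minimax.} The proof of \citet{aak} uses an auxiliary hypothesis class, two lemmas and the minimax theorem. To be self-contained it needs a proof of minimax as well. The nearest-point proof, for instance, selects an extremal ensemble by compactness, mixes in another predictor, and lets the mixing weight tend to zero to reach a contradiction. Our argument has no auxiliary class or lemma, and it never optimizes over ensembles.

\paragraph{Multiplicative weights.} This proof defines a sequence of weightings and predictors recursively, using a step size $\eta$. It introduces a potential and bounds its change in one round by a second-order Taylor inequality. It then tunes $\eta$ so that the advantage outweighs the error term, iterates the bound, chooses a stopping time, and converts the final potential into a bound on each pair. Proofs with a quadratic potential, in the style of \citet{blackwell}, must likewise balance an advantage against accumulated errors. In our argument the identity \eqref{eq:formula} replaces all of these steps. It is exact, so there is no error term and nothing to balance.

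Iterative proofs do supply something that ours does not, namely a bound on the number of calls to the weak learner. Such a bound is not part of Theorem~\ref{thm:main}, and the original proof does not give one. The original proof does yield a vote margin of $\gamma$ along the way. Appendix~\ref{app:ext} recovers this margin, together with the one-vs-all version of the theorem.

\section{Conclusion}

Robust weak learning makes the function $e^{L}$ integrable, and the best predictors for weights drawn from it form a vote that is perfectly robust on the training set. The argument uses no property of the perturbation set. It concerns existence only, and we make no claim that sampling from this density is a competitive training method.

\appendix

\section{Proofs}\label{app:proofs}

\noindent\textbf{Theorem~\ref{thm:main}.} \emph{If $S$ has a $(\gamma,\delta)$-robust weak learner for some $\gamma>0$, then some $Q\in\Delta(H)$ satisfies $h_Q^{\am}(x_i+z)=y_i$ for every $i\in[m]$ and every $z\in B_p(\delta)$.}

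\begin{proof}
Only finitely many loss vectors occur, so list one predictor for each. For $w\in[0,\infty)^n$, let $h_w$ be the first listed predictor that minimizes $\langle w,\ell(h)\rangle$, and let $L(w)$ be the minimum. Finitely many linear inequalities determine $h_w$, so it is measurable in $w$. Weak learning with $D=w/\|w\|_1$, together with $L(0)=0$, gives
\begin{equation}\label{eq:decay}
0<e^{L(w)}\le e^{-\gamma(w_1+\dots+w_n)}.
\end{equation}
We may therefore draw $w$ with density proportional to $e^{L(w)}$. Let $Q$ be the distribution of $h_w$.

Fix a pair $j=(i,y')$ and all coordinates of $w$ except $w_j$. As a function of $w_j$, $L$ is the minimum of finitely many affine functions. It is thus continuous and piecewise linear, and away from its finitely many corners its slope is that of the minimizing function, namely $\ell_j(h_w)$. Since $e^{L}\to0$ as $w_j\to\infty$ by \eqref{eq:decay},
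\[
\int_0^\infty \ell_j(h_w)\,e^{L(w)}\,dw_j\;=\;\Big[e^{L(w)}\Big]_{w_j=0}^{w_j=\infty}\;=\;-\,e^{L(w)}\Big|_{w_j=0}\;<\;0 .
\]
Integrating over the other coordinates, as \eqref{eq:decay} and Fubini's theorem allow, gives $\E_{h\sim Q}[\ell_j(h)]<0$.

For any $z\in B_p(\delta)$, the definition \eqref{eq:loss} now yields
\[
h_Q(x_i+z)_{y'}-h_Q(x_i+z)_{y_i}
=\E_{h\sim Q}\big[\indic{h(x_i+z)=y'}-\indic{h(x_i+z)=y_i}\big]
\le\E_{h\sim Q}[\ell_j(h)]<0 .
\]
This holds for every $y'\ne y_i$, so $y_i$ is the unique winner of the vote at $x_i+z$.
\end{proof}

\section{Extensions}\label{app:ext}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Shifting the losses by a constant turns the same computation into a proof of the nontrivial half of the finite minimax theorem.

\begin{theorem}\label{thm:margin}
Let $\ell:H\to\R^n$ be any map with finitely many values, and let $\gamma\in\R$. Suppose that for each $D\in\Delta([n])$ some $h\in H$ has $\langle D,\ell(h)\rangle\le-\gamma$. Then some finitely supported $Q\in\Delta(H)$ has $\E_{h\sim Q}[\ell_j(h)]\le-\gamma$ for all $j$.
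\end{theorem}

\begin{proof}
List one predictor for each value of $\ell$. Given $\theta<\gamma$, add $\theta$ to every coordinate of every loss vector. The shifted losses satisfy \eqref{eq:decay} with $\gamma-\theta>0$ in place of $\gamma$. The first two paragraphs of the preceding proof use only this bound and the finiteness of the list. They give a distribution $Q_\theta$ on the list with $\E_{Q_\theta}[\ell_j]<-\theta$ for all $j$. All the $Q_\theta$ lie in one finite-dimensional simplex, so they have a limit point $Q$ as $\theta\uparrow\gamma$. This $Q$ has the required property.
\end{proof}

\subsection{Margins}

Apply Theorem~\ref{thm:margin} to the loss \eqref{eq:loss}, under the hypothesis of Theorem~\ref{thm:main}. The last display of Appendix~\ref{app:proofs} then shows that the true label leads every wrong label by a vote share of at least $\gamma$, at every allowed perturbation of every training example.

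\subsection{One-vs-all weak learning}

Take $n=m$ and $\ell_i(h)=1-2\cdot\indic{\forall z\in B_p(\delta):h(x_i+z)=y_i}$. For $\gamma>0$, the hypothesis of Theorem~\ref{thm:margin} is then the robust one-vs-all weak learning condition of \citet{aak}. The conclusion reads
\[
\Pr_{h\sim Q}\big[\forall z\in B_p(\delta):h(x_i+z)=y_i\big]\ \ge\ \frac{1+\gamma}{2}\qquad\text{for all } i\in[m],
\]
which implies their Theorem~2.

\end{document}
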